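# Minimum Duration and Minimum Travel Time Paths in Smoothed Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a network with $m$ arcs, time horizon $T$, and continuous, strictly FIFO, piecewise linear travel time functions having $K$ pieces in total. The known exact algorithms for minimum duration and minimum travel time paths may need a shortest path computation in the whole network for every breakpoint, which is quadratic in the size of the input. We show that noise in the data removes this quadratic cost. For noise of magnitude $\sigma\le T$, we solve both problems exactly with $O(Z\log^3 Z)$ expected arithmetic operations, where $Z=K+mT/\sigma$.

For minimum duration, it suffices that the arcs' functions are independent and that each travel time has probability density at most $1/\sigma$. For minimum travel time, each arc carries an independent delay, uniform on $[0,\sigma]$. In addition, either the positions of the breakpoints are random at scale $\sigma$, or the network has bounded degree and the breakpoints of each arc are at least $\sigma$ apart. The algorithms refine a discretization dynamically while deleting and contracting arcs. For minimum travel time, the quantity discretized is accumulated waiting time. Without noise, a near-linear algorithm for either problem would find a minimum weight directed cycle in near-linear time.

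**keywords:** time-dependent shortest paths, minimum duration, minimum travel time, dynamic discretization discovery, smoothed analysis

## 1 Introduction

When travel times vary over the day, a traveler must choose a timetable as well as a route. In the Minimum Duration Path Problem (MDP), the cost of a trip is the time from departure to arrival. In the Minimum Travel Time Path Problem (MTTP), only time spent on arcs is counted, so it can pay to stop along the way.

Foschini et al. (2014) solved the MDP for piecewise linear First-In First-Out (FIFO) travel times by computing shortest paths through every breakpoint. He et al. (2022) extended this method to the MTTP. On a network with $m$ arcs and $K$ linear pieces, both methods perform $O(K)$ shortest path computations, for a total of about $Km$ operations. To our knowledge, no better general bound has been published. He et al. also gave dynamic discretization discovery (DDD) algorithms, in the spirit of Boland et al. (2017), that examine few breakpoints in experiments but come with no improved guarantee.

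The premise of DDD is that an exact solution in continuous time should cost little more than a coarse discretization. In this paper, we prove this for travel times that are subject to independent noise. If the noise has magnitude $\sigma$ and the horizon is $T$, the input and a time-expanded network with step $\sigma$ have combined size of order
$$Z=K+mT/\sigma .$$
We obtain the following results, under noise models defined in Section 2.

1. The MDP can be solved exactly in expected time $O(Z\log^3Z)$, provided the arcs are independent and each travel time has density at most $1/\sigma$ (Theorem 1).
2. Under the same condition, the earliest arrival time at the sink, as a function of the departure time, has $O(Z)$ linear pieces in expectation (Corollary 1). In the worst case it can have $n^{\Omega(\log n)}$ pieces on $n$ nodes (Foschini et al. 2014).
3. The MTTP can be solved exactly in expected time $O(Z\log^3Z)$, provided the arcs carry independent uniform delays and the breakpoints satisfy one of two regularity conditions (Theorem 2).

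Suppose, for example, that travel times are sampled every $\Delta$ time units. Then $K\approx mT/\Delta$, and our bound is near-linear in the input whenever $\Delta/\sigma$ is bounded. The earlier bounds are of order at least $nK$, even when they exploit breakpoints shared by several arcs. Our algorithms return an optimal path for the noisy instance itself, for every outcome of the noise. Only the running time is random.

The saving comes from examining each time point in a much smaller network. Over a short interval, most arcs are either never used or always used, so they can be deleted or contracted. The MTTP needs two further ideas, because waiting couples different departure times. We index labels by accumulated waiting time, which puts them in a single monotone family. We then summarize the history of a label by its convex hull, which allows a path to be contracted even though the best place to wait on it keeps changing.

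Several ingredients come from earlier work. Concavity between breakpoints is due to Foschini et al. (2014). Splitting an interval at a random breakpoint is one of the rules tested by He et al. (2022). Recursive deletion and contraction was used for offline minimum spanning trees by Eppstein (1994). We represent convex hulls by bridges, as do Overmars and van Leeuwen (1981), and find the bridges by parametric search (Megiddo 1979). Smoothed analysis is due to Spielman and Teng (2004), and our use of bounded densities follows Beier and Vöcking (2006). The closest smoothed results we know are polynomial bounds for additive parametric shortest paths (Nikolova et al. 2006) and for the successive shortest path algorithm (Brunsch et al. 2015). Neither treats arc functions that are composed along a path.

Section 2 defines the problems and the noise models. Sections 3 and 4 treat the MDP and the MTTP. Section 5 shows what removing the noise would entail.

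## 2 Problem Description

Let $D=(N,A)$ be a directed network with $n$ nodes and $m$ arcs, source $1$ and sink $n$. We assume that there are no loops, that no arc enters the source, and that every node is reachable from it. Parallel arcs are allowed.

Each arc $e$ has a continuous, piecewise linear travel time function $c_e:\mathbb R\to(0,\infty)$ with slopes greater than $-1$. Its *arrival function* $a_e(t)=t+c_e(t)$ is thus strictly increasing, which is the strict FIFO property. The functions are given as sorted lists of pieces, and $K\ge\max\{m,2\}$ bounds the total number of pieces. Arithmetic operations, comparisons and uniform random draws have unit cost.

A *feasible timed path* leaves the source no earlier than time $0$, may wait at any node, and reaches the sink by time $T$. The MDP minimizes its arrival time minus its departure time. The MTTP minimizes the time it spends on arcs. One run of Dijkstra's algorithm decides feasibility (Orda and Rom 1990), so we assume that a feasible timed path exists.

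Fix $0<\sigma\le T$ and put $Z=K+mT/\sigma$. In the following random models, $D$, $T$ and $K$ are fixed, and every outcome satisfies the assumptions above on the travel time functions.

**Definition 1** *A random instance is* $\sigma$-smooth *if the functions $c_e$ are independent and, for each arc $e$ and each fixed $t$, the random variable $c_e(t)$ has density at most $1/\sigma$.*

For example, start from an arbitrary instance and add to each arc an independent constant delay, uniform on $[0,\sigma]$. Alternatively, interpolate linearly between samples that have independent errors of density at most $1/(2\sigma)$, small enough to preserve positivity and FIFO. Each interpolated value gives weight at least $1/2$ to some sample, so this instance is also $\sigma$-smooth.

**Definition 2** *A random instance is* $\sigma$-regular *if $c_e=\bar c_e+\xi_e$, where all the functions $\bar c_e$ and numbers $\xi_e$ are mutually independent, each $\xi_e$ is uniform on $[0,\sigma]$, and one of the following holds.*

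*(a) For each arc $e$ and each interval of length $\delta$, the probability that $\bar c_e$ has a breakpoint in the interval is at most $\delta/\sigma$. In this case we set $d=1$.*

*(b) The functions $\bar c_e$ are deterministic, the breakpoints of each are at least $\sigma$ apart, and all in-degrees and out-degrees are at most a constant $d$.*

Case (b) describes a road network sampled on a common time grid. Case (a) allows any degrees. It arises when functions with breakpoints at least $\sigma$ apart are shifted in time by independent amounts, uniform on $[0,\sigma]$.

## 3 A DDD Algorithm for the MDP

For each $v\ne1$, we add an arc $(1,v)$ whose constant travel time is drawn independently and uniformly from $[2T,3T]$. No feasible timed path uses these arcs. They preserve $\sigma$-smoothness and at most double $m$ and $K$. In this section, $D$ includes them.

Let the *label* $x_v(t)$ be the earliest arrival time at $v$ for departure from the source at time $t$. Labels are continuous and strictly increasing, and they lie in $[0,4T]$ for $t\in[0,T]$. They satisfy
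$$x_1(t)=t,\qquad x_v(t)=\min_{e=(u,v)}a_e(x_u(t)).$$
An arc attaining the minimum is *tight* at $t$. Labels increase along tight arcs, so choosing one tight arc into each $v\neq1$ gives a tree. A backward Dijkstra search finds the time $t^*$ with $x_n(t^*)=T$. The MDP is to minimize $x_n(t)-t$ over $[0,t^*]$, and we may assume $t^*>0$.

### 3.1 Reduced networks

Let $I=[s,t]$ with $s<t$, and call $W_v=[x_v(s),x_v(t)]$ the *window* of $v$. An arc $e=(u,v)$ is *live* on $I$ if $a_e(x_u(s))<x_v(t)$. By strict monotonicity, every arc that is tight somewhere in $I$ is live. Define the *excess* $\chi(I)$ as the number of live arcs minus $(n-1)$.

A *candidate* is a pair $(e,\theta)$ in which $e=(u,v)$ is live and $\theta$ is a breakpoint of $a_e$ in the interior of $W_u$. Let $k(I)$ be the number of candidates.

The *reduced network* $H(I)$ keeps the source, the sink, the heads of arcs that have candidates, and the nodes entered by at least two live arcs. Any other node has exactly one live entering arc, which is tight throughout $I$ and affine on the window of its tail. Following such arcs backwards from a node $u$ leads to a first kept node $\kappa(u)$, and on $I$ we have $x_u=\varphi_u\circ x_{\kappa(u)}$ for an increasing affine map $\varphi_u$. If $u$ is kept, then $\kappa(u)=u$ and $\varphi_u$ is the identity.

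For each live arc $e=(u,v)$ into a kept node, $H(I)$ has an arc $(\kappa(u),v)$ with arrival function $a_e\circ\varphi_u$ on $W_{\kappa(u)}$. It is stored as the pair $(e,\varphi_u)$. The windows of the kept nodes are stored too.

**Lemma 1** *The network $H(I)$ has at most $1+k(I)+2\chi(I)$ arcs. Given $H(I)$, the following can be done in time $O(\log K)$ per arc: choose a uniformly random candidate $((u,v),\theta)$, find the time $r$ with $x_u(r)=\theta$, compute the labels of the kept nodes at $r$, and construct $H([s,r])$ and $H([r,t])$.*

**Proof.** A node with $j\ge2$ live entering arcs contributes $j\le2(j-1)$ arcs. Every other kept node except the source contributes one arc, and is either the sink or the head of an arc with a candidate. This gives the size bound.

Candidates are counted and sampled by binary search. On its window, each arc of $H(I)$ gives the true arrival function of a walk in $D$. To find $r$, run Dijkstra's algorithm backwards from node $\kappa(u)$ at time $\varphi_u^{-1}(\theta)$, discarding any time that precedes the window of its node. By induction, each time assigned to a node $p$ is at most $x_p(r)$. Equality is attained along a path of arcs tight at $r$, so the source receives the time $r$. A forward search from $r$ then gives the labels.

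An arc that is live on a subinterval is live on $I$, and likewise for candidates. Hence the reduced network of a subinterval is obtained by applying the same deletion and contraction rules to $H(I)$. □

> **Algorithm 1: DDD with contraction for the MDP**
>
> Record $x_n(t)-t$ for $t=0$ and $t=t^*$. Build $H([0,t^*])$ and call Explore$([0,t^*])$. Return a fastest path for the best recorded departure time.
>
> Explore$([s,t])$:
> 1. If there is no candidate, return.
> 2. Choose a uniformly random candidate, find its time $r$, and record $x_n(r)-r$.
> 3. Build $H([s,r])$ and $H([r,t])$. Call Explore$([s,r])$ and Explore$([r,t])$.

### 3.2 Analysis

We need to bound the total excess of a family of intervals that itself depends on the noise. The next lemma provides a clock against which near-ties can be counted.

Let $D'$ be a subnetwork in which all nodes are reachable, and condition on its travel time functions. Write $x'$ for its labels. For an arc $e=(u,v)$ outside $D'$, put
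$$y(t)=a_e(x'_u(t)),\qquad z(t)=\min\{x'_v(t),4T\}.$$
We say that $e$ is *$\eta$-close to $D'$ at $t$* if $0\le y(t)-z(t)\le\eta$.

**Lemma 2** *In a $\sigma$-smooth instance there is a continuous function $M$ on $[0,T]$, determined by $D'$ and the distribution of $c_e$, with $M(T)-M(0)\le9T/\sigma$ and the following properties. For all $s<t$ and $\eta\ge0$,*
$$M(t)-M(s)\ge\frac{z(t)-z(s)}{\sigma},$$
$$\Pr[e\text{ is }\eta\text{-close to }D'\text{ somewhere in }[s,t]]\le M(t)-M(s)+\frac\eta\sigma .$$

**Proof.** Let $\Phi(t)=\Pr[y(t)<z(t)]$ and $M=2z/\sigma-\Phi$. Each $y(t)$ has density at most $1/\sigma$, and $y$ and $z$ are continuous, so $M$ is continuous. Also, $M(T)-M(0)\le8T/\sigma+1\le9T/\sigma$.

Put $\gamma=z(t)-z(s)\ge0$. Since $y$ is increasing, $\Phi(t)\le\Pr[y(s)<z(t)]\le\Phi(s)+\gamma/\sigma$. This gives the first inequality.

If $e$ is $\eta$-close somewhere in $[s,t]$, then $y(s)\le z(t)+\eta$ and $y(t)\ge z(s)$. Failure of the second condition implies the first. So the probability that both hold is
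$$\Pr[y(s)\le z(t)+\eta]-\Pr[y(t)<z(s)]\le\Big(\Phi(s)+\frac{\gamma+\eta}{\sigma}\Big)-\Big(\Phi(t)-\frac{\gamma}{\sigma}\Big),$$
which equals $M(t)-M(s)+\eta/\sigma$. □

**Corollary 1** *In a $\sigma$-smooth instance, the expected number of linear pieces of $x_n$ on $[0,t^*]$ is $O(Z)$.*

**Proof.** All labels are affine near a time $r$, unless the label of some tail is at a breakpoint of its arc or some node has two tight entering arcs. There are at most $K$ times of the first kind. At a time of the second kind, some arc $e$ is $0$-close to $D-e$.

Fix $e$ and divide $[0,T]$ into $2^j$ equal cells. By Lemma 2, the expected number of cells in which $e$ is somewhere $0$-close to $D-e$ is at most $9T/\sigma$. Letting $j\to\infty$, Fatou's lemma gives the same bound for the expected number of such times. Now sum over $e$. □

**Lemma 3** *For a $\sigma$-smooth instance, there are an event $\mathcal B$ with probability $O(Z^{-2})$ and a random variable $Y$ with $\mathbb E[Y]=O(Z\log Z)$ such that the following holds outside $\mathcal B$. Every family of $q$ intervals in $[0,T]$ with disjoint interiors has total excess at most $q+Y$.*

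**Proof.** We consider only subnetworks in which all nodes are reachable. Put $\delta=\sigma/Z^4$. Let $\mathcal B$ be the event that two distinct arcs $e,e'$ are both $\delta$-close to $D-e-e'$ at the same time in $[0,T]$.

Fix such a pair and condition on $D-e-e'$. Divide $[0,T]$ into $O(T/\delta)$ cells, on each of which the two clocks from Lemma 2 increase by at most $\delta/\sigma$. The functions $c_e$ and $c_{e'}$ are independent, so both arcs are $\delta$-close somewhere in a given cell with probability at most $(2\delta/\sigma)^2$. Summing over cells and pairs gives $\Pr[\mathcal B]=O(m^2T\delta/\sigma^2)=O(Z^{-2})$.

Next fix an arc $e$, condition on $D-e$, and fix a scale $\ell=2^j\delta\le4T$ with $j\ge0$. Divide $[0,T]$ into $O(T/\ell)$ cells on each of which $M$ increases by at most $\ell/\sigma$. Then $z$ increases by at most $\ell$ on each cell. Let $Y_{e,\ell}$ count the cells in which $e$ is somewhere $2\ell$-close to $D-e$. Lemma 2 gives $\mathbb E[Y_{e,\ell}]=O(T/\sigma)$. There are $O(\log Z)$ scales, so $Y=\sum_{e,\ell}Y_{e,\ell}$ has expectation $O(Z\log Z)$.

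Now let $I=[s,t]$ belong to the family, and fix a tree of arcs tight at $s$. Exactly $\chi(I)$ live arcs lie outside the tree. Each such arc $e=(u,v)$ has a gap $g=a_e(x_u(s))-x_v(s)$ with
$$0\le g<x_v(t)-x_v(s)\le4T.$$
Deleting arcs outside the tree does not change the labels at $s$. Outside $\mathcal B$, therefore, at most one of these gaps is smaller than $\delta$.

For any other of these arcs, choose the scale with $\ell\le g<2\ell$. Then $e$ is $2\ell$-close to $D-e$ at $s$, and $z(t)\ge x_v(t)>z(s)+\ell$. Charge the pair $(I,e)$ to the cell $[p,p')$ of $(e,\ell)$ that contains $s$. This cell is counted by $Y_{e,\ell}$. Since $z$ increases by more than $\ell$ on $I$, we have $t>p'$. Thus no other interval of the family charges the same cell, and there are at most $Y$ charges. □

**Theorem 1** *Algorithm 1 solves every instance of the MDP exactly, in time $O(Km\log K)$. On $\sigma$-smooth instances its expected running time is $O(Z\log^3Z)$.*

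**Proof.** If $I$ has no candidate, each live arc agrees with an increasing affine map on the window of its tail. On $I$, the label $x_n$ is then the minimum, over paths of live arcs, of the compositions of these maps. So $x_n(t)-t$ is concave on $I$ and is minimized at an endpoint. The final intervals cover $[0,t^*]$ and all their endpoints are recorded, which proves correctness.

Each candidate is chosen at most once, so there are at most $2K+1$ calls. Lemma 1 gives the worst-case bound.

The intervals at one depth of the recursion have disjoint interiors and at most $K$ candidates in total. By Lemmas 1 and 3, outside $\mathcal B$ the work at that depth is $O((K+Y)\log K)$.

It remains to bound the depth for a fixed instance. Order the $k$ candidates of an interval by their times $r$. Choosing the $i$th leaves at most $i-1$ and $k-i$ candidates in the two subintervals. Hence the expected value of $\sum_Ik(I)^2$ shrinks by a factor of at least $3/2$ from one depth to the next, and the expected depth is $O(\log K)$. The expected running time is therefore
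$$O\big((K+\mathbb E[Y])\log^2K\big)+\Pr[\mathcal B]\cdot O(Km\log K)=O(Z\log^3Z).\qquad\square$$

## 4 A DDD Algorithm for the MTTP

We return to the original network, without the arcs added in Section 3.

### 4.1 Labels indexed by waiting time

A *schedule* to $v$ is a walk from $1$ to $v$, started at time $0$, with a nonnegative wait at each of its nodes, including the first and last. Its *idle time* is the sum of its waits. Its *end time* is its idle time plus its travel time. For $w\ge0$, let $\tau_v(w)$ be the least end time of a schedule to $v$ with idle time $w$. For an arc $e$, define $\tau_e(w)$ in the same way over schedules whose last arc is $e$.

**Lemma 4**

*(i) These minima exist, and a schedule attaining $\tau_v(w)$ visits no node twice.*

*(ii) For $q\in N\cup A$ and $r<w$, we have $0<\tau_q(w)-\tau_q(r)\le w-r$.*

*(iii) We have $\tau_1(w)=w$ and, for $v\ne1$, $\tau_v=\min_{e=(u,v)}\tau_e$. For $e=(u,v)$,*
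$$\tau_e(w)=\min_{0\le r\le w}\{a_e(\tau_u(r))+w-r\}>\tau_u(w).$$

*(iv) The equation $\tau_n(w^*)=T$ has a unique solution $w^*\in[0,T]$, and a schedule attaining $\tau_n(w^*)$ solves the MTTP.*

**Proof.** By strict FIFO, shortening a wait makes a schedule end strictly earlier. If a schedule contains a cycle, replace the cycle by a wait of the same length, and then shorten waits to restore the idle time. The end time strictly decreases. So only finitely many walks matter for $\tau_v$, and hence for $\tau_e$, and compactness gives (i).

Shortening waits gives the first inequality in (ii), and extending the last wait gives the second. Splitting a schedule at its last arc gives the equations in (iii). The strict inequality follows from $c_e>0$ and (ii).

For (iv), feasibility gives $\tau_n(0)\le T$, while $\tau_n(T)>T$. So $w^*$ exists and is unique by (ii). A feasible timed path with travel time $C$, followed by a wait until $T$, shows that $\tau_n(T-C)\le T$. Thus $C\ge T-w^*$, and a schedule attaining $\tau_n(w^*)$ has travel time exactly $T-w^*$. □

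We will bisect intervals of idle time. By (ii), no label moves by more than the length of the interval, so arcs can be deleted before the labels on the interval are known. Contraction is harder, because $\tau_e(w)$ depends on the whole history of $\tau_u$. We now describe a family of operators that is closed under contraction.

Fix $I=[s,t]$, and regard the elements of $N\cup A$ as nodes. A *link* from $p$ to $q$ is a triple $(f,\lambda,g)$. Here $f$ is increasing and piecewise linear, $0<\lambda\le1$, and $g$ is a concave piecewise linear function on $I$, stored as a list of pieces. The *output* of the link at $w\in I$ is
$$\min\Big\{g(w),\ \min_{s\le r\le w}\big[f(\tau_p(r))+\lambda(w-r)\big]\Big\}. \tag{1}$$
Informally, $f$ is the arrival function of a path, $\lambda$ is the least delay caused by one unit of waiting on that path, and $g$ accounts for schedules that entered the path with idle time at most $s$. A link is *affine* if $f$ is affine, in which case we write $f(x)=\alpha x+\beta$.

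We summarize the history of a label by the function
$$F_q^I(\rho)=\min_{r\in I}\{\tau_q(r)+\rho(t-r)\},\qquad\rho\ge0,$$
which depends only on the lower convex hull of $\tau_q$ on $I$. By Lemma 4(ii), $F_q^I(0)=\tau_q(s)$ and $F_q^I(1)=\tau_q(t)$.

**Lemma 5** *Let $(f,\lambda,g)$ be an affine link from $p$ to $q$.*

*(i) For $s<h<t$, its output on $[h,t]$ is that of the link on $[h,t]$ obtained by replacing $g(w)$ with*
$$\min\{g(w),\ \beta+\alpha F_p^{[s,h]}(\lambda/\alpha)+\lambda(w-h)\}.$$

*(ii) If its output is $\tau_q$, then*
$$F_q^I(\rho)=\min\{g(s)+\rho(t-s),\ g(t),\ \beta+\alpha F_p^I(\min\{\rho,\lambda\}/\alpha)\}.$$

*(iii) If its output is $\tau_q$, then any affine link $(f',\lambda',g')$ leaving $q$, with slope $\alpha'$, has the same output as the link $(f'\circ f,\ \min\{\alpha'\lambda,\lambda'\},\ g'')$ leaving $p$, where*
$$g''(w)=\min\{g'(w),\ f'(g(w)),\ f'(g(s))+\lambda'(w-s)\}.$$

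**Proof.** For (i), split the inner minimum in (1) at $r=h$.

For (ii), substitute (1) into the definition of $F_q^I$. The term $g(w)+\rho(t-w)$ is concave in $w$, so it is minimized at $s$ or $t$. For fixed $r$, the minimum of $\lambda(w-r)+\rho(t-w)$ over $w\in[r,t]$ is $\min\{\rho,\lambda\}(t-r)$.

For (iii), substitute (1) into the output of the second link. The term $f'(g(r))+\lambda'(w-r)$ is concave in $r$, so it is minimized at $s$ or $w$. For fixed $r_0$, the minimum of $\alpha'\lambda(r-r_0)+\lambda'(w-r)$ over $r\in[r_0,w]$ is $\min\{\alpha'\lambda,\lambda'\}(w-r_0)$. □

### 4.2 The algorithm

A *model* of $I$ is a directed graph of links on a subset of $N\cup A$ containing $1$ and $n$, together with the values $\tau_q(s)$ at its nodes. No link enters $1$. For every other node $q$, the minimum output of the links entering $q$ must equal $\tau_q$ on $I$.

The initial model, for $[0,T]$, has two *elementary* links for each arc $e=(u,v)$. The link $u\to e$ has $f=a_e$, and the link $e\to v$ has $f$ equal to the identity. Both have $\lambda=1$ and $g(w)=\tau_e(s)+w-s$, so both have output $\tau_e$. The values at $s=0$ come from one Dijkstra search.

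All our models have the following two properties.

- Every non-affine link, and every link entering a node of in-degree at least two, is elementary.
- If $p\to q$ is the only link entering $q$, then $\tau_p\le\tau_q$ on $I$. The inequality is strict unless the link is an elementary link $e\to v$.

These hold initially by Lemma 4(iii), and the operations below preserve them. They imply that all nodes are reachable from $1$: following links that attain the label at $s$ backwards can never close a cycle.

**Reduction.** Let $\delta=t-s$. We simplify a model of $I$ in three steps.

1. At each node $v$ of in-degree at least two, delete the links $e\to v$ with $\tau_e(s)>\tau_v(s)+\delta$.
2. For each non-affine link $u\to e$ such that $a_e$ has no breakpoint in $(\tau_u(s),\tau_u(s)+\delta)$, replace $a_e$ by the affine map that agrees with it there.

By Lemma 4(ii), the result is still a model. Let $b$ be its number of non-affine links, and let $\chi$ be the sum of in-degree minus one over its nodes other than $1$. The *terminals* are $1$, $n$, both ends of each non-affine link, and both ends of each link entering a node of in-degree at least two. There are at most $2+2b+3\chi$ of them.

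3. Repeatedly remove non-terminals that have no outgoing link. Then use Lemma 5(iii) to contract each maximal path whose interior nodes are non-terminals of out-degree one.

Call the resulting model $H$. In a spanning arborescence of $H$, every non-terminal has at least two children. So $H$ has $O(1+b+\chi)$ nodes and links.

The contracted paths share no links. We contract each by composing its links in balanced pairs, merging the lists for $g$ in linear time. Each composition adds at most one piece to the total.

Each removed node $q$ is reached from a node $p$ of $H$ by a chain of affine links, each of which is the only link entering its head. For the composition of this chain we store $f$, $\lambda$, $g(s)$ and $g(t)$. Working outward from $H$, Lemma 5(iii) gives these data in constant time per removed node. By Lemma 5(ii), they reduce an evaluation of $F_q^I$ to one evaluation of $F_p^I$.

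**Terminal intervals.** If $b\le d$ and $\chi\le1$, then $H$ has constant size and we compute its labels explicitly. A directed cycle in $H$ must pass through the only node $v$ of in-degree two. By the second property above, its link $e\to v$ has $\tau_e>\tau_v$ throughout $I$, so this link can be deleted.

We then evaluate (1) in topological order, with one left-to-right scan per link. Apart from a binary search for each non-affine link, the time is linear in the number of pieces of the functions $g$ plus the number of breakpoints that the labels cross on $I$. Finally we store the lower convex hull of each label, so that $F_q^I$ can be evaluated by binary search.

**Combining halves.** Otherwise we split $I$ at its midpoint $h$. For $q$ in $H$,
$$F_q^I(\rho)=\min\{F_q^{[s,h]}(\rho)+\rho(t-h),\ F_q^{[h,t]}(\rho)\}.$$
Let $\Gamma(\rho)$ be the first term minus the second. The slopes of the first term are at least $t-h$, and those of the second are at most $t-h$. So $\Gamma$ is nondecreasing, and Lemma 4(ii) gives $\Gamma(0)<0\le\Gamma(1)$. We store a zero $\rho_q$ of $\Gamma$. Comparing $\rho$ with $\rho_q$ tells us which half to query.

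We limit the depth of the recursion to $J=\lceil4\log_2Z\rceil$. An evaluation of $F_q^I$ then follows one branch and ends with a binary search. It takes $O(\log Z)$ steps, each of which forms or compares affine functions of $\rho$.

This allows $\rho_q$ to be found in time $O(\log^2Z)$ by parametric search. Maintain an interval $[\rho^-,\rho^+]$ with $\Gamma(\rho^-)<0\le\Gamma(\rho^+)$, and run the evaluation of $\Gamma$ on a symbolic $\rho$ in its interior. Whenever the outcome of a comparison changes inside the interval, evaluate $\Gamma$ at the point of change and shrink the interval. At the end, $\Gamma$ is a known affine function on the interval, and we solve for its zero.

If the depth limit is exceeded, we use the algorithm of He et al. (2022). It solves the MTTP exactly by computing two shortest path trees per breakpoint and one shortest path in an acyclic network of size $O(Kn)$. This takes time $O(Km\log K)$.

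> **Algorithm 2: DDD with contraction for the MTTP**
>
> Call Solve on the initial model of $[0,T]$. Find $w^*$ from the explicit pieces of $\tau_n$, and return a schedule attaining $\tau_n(w^*)$.
>
> Solve(model of $I=[s,t]$) makes $F_q^I$ available for every node $q$ of the model:
> 1. Reduce the model to $H$, storing the data for the removed nodes.
> 2. If $b\le d$ and $\chi\le1$, compute the labels of $H$ explicitly and return.
> 3. If the depth is $J$, abandon the recursion and use the algorithm of He et al.
> 4. Call Solve on $H$ restricted to $[s,h]$. Obtain $\tau_q(h)=F_q^{[s,h]}(1)$ for all $q$ in $H$.
> 5. Form a model of $[h,t]$: update affine links by Lemma 5(i), and set $g(w)=\tau_e(h)+w-h$ on each non-affine link $u\to e$. Call Solve on this model.
> 6. Compute $\rho_q$ for all $q$ in $H$.

The sink is always a terminal, so the terminal intervals give $\tau_n$ explicitly on all of $[0,T]$.

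**Recovering the schedule.** We carry witnesses through the computation.

- A link records its route and the position on the route at which waiting causes delay at rate $\lambda$.
- A piece of $g$ records a fixed initial schedule, followed by a variable wait and a route.
- A piece of an explicit label records which link and which term of (1) attain it.
- An evaluation of $F_q^I$ returns a minimizer $r$ and a witness for $\tau_q(r)$.

Every term in (1) and in Lemma 5 extends one earlier schedule by a constant number of routes and waits. Using pointers, witnesses therefore increase the running time by a constant factor, and the final witness can be unfolded within the same bound.

A witness may evaluate an arc $e=(u,v)$ with the affine map substituted in step 2 of the reduction. It does so only at an idle time $r$ in the interval for which the substitution was made, so that map agrees with $a_e$ at $\tau_u(r)$. By induction along the witness, it is never at a node $v$ with idle time $r$ before time $\tau_v(r)$. The final witness attains $\tau_n(w^*)$ and all maps are strictly increasing, so equality holds at every step. Thus every arc is evaluated correctly, and the witness is a true schedule.

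### 4.3 Analysis

Fix $I=[s,s+\delta]$. Call an arc $e=(u,v)$ *bent* if $a_e$ has a breakpoint in $(\tau_u(s),\tau_u(s)+\delta)$. For each $v\ne1$, choose the first entering arc $e$ with $\tau_e(s)=\tau_v(s)$. Call any other entering arc $e$ a *rival* if $\tau_e(s)\le\tau_v(s)+\delta$. In a call on $I$, the number $b$ is at most the number of bent arcs, and $\chi$ is at most the number of rivals.

**Lemma 6** *In a $\sigma$-regular instance, divide $[0,T]$ into $2^j$ equal intervals. The expected number of bent arcs and rivals, summed over the intervals, is $O(Z)$. The probability that some interval has two rivals or more than $d$ bent arcs is $O(Z^2/2^j)$.*

**Proof.** Fix one interval $[s,s+\delta]$ and put $\varepsilon=\delta/\sigma$. We use two facts, valid in every subnetwork.

First, by Lemma 4(i), the function $\tau_u$ does not depend on arcs leaving $u$. So for $e=(u,v)$, the value $\tau_e(s)$ is $\xi_e$ plus a quantity independent of $\xi_e$.

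Second, suppose a schedule with idle time $s$ passes through a node or arc $q$ and then uses a further arc. Then it ends strictly after $\tau_q(s)$, since stopping at $q$ and spending the remaining idle time there reduces the travel time.

*Rivals.* For a subnetwork $G$ containing $e=(u,v)$, let $R_e(G)$ be the event that $\tau_e(s)$, computed in $G$, exceeds $\tau_v(s)$, computed in $G-e$, by an amount in $[0,\delta]$. Given all the data except $\xi_e$, this event has probability at most $\varepsilon$. If $e$ is a rival, an optimal schedule to $v$ ends with the chosen arc and hence avoids $e$. So $R_e(D)$ holds.

Suppose that $e$ and $e'$ are distinct rivals with $\tau_e(s)\le\tau_{e'}(s)$. Take a schedule attaining $\tau_e(s)$, and a schedule attaining $\tau_v(s)$ that ends with the chosen arc. Neither has $e'$ as its last arc, and both end by time $\tau_{e'}(s)$. By the second fact, neither uses $e'$. So $R_e(D-e')$ and $R_{e'}(D)$ both hold. The former does not depend on $\xi_{e'}$. Allowing for both orders, two given arcs are rivals with probability at most $2\varepsilon^2$.

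*Bent arcs, case (a).* Given all other arcs, $e$ is bent with probability at most $\varepsilon$. Suppose that distinct arcs $e,e'$ are bent and that their tails satisfy $\tau_u(s)\le\tau_{u'}(s)$. An optimal schedule to $u$ avoids $e'$, so $e$ is also bent in $D-e'$. As above, two given arcs are bent with probability at most $2\varepsilon^2$.

*Bent arcs, case (b).* Let $U_e$ be the union of the intervals $(\theta-\delta,\theta)$ over the breakpoints $\theta$ of $a_e$. The breakpoints are at least $\sigma$ apart, so $U_e$ meets any interval of length $\sigma$ in a set of measure at most $\delta$. If $e$ is bent and its tail $u$ is not the source, then $\tau_{\hat e}(s)\in U_e$ for one of the at most $d$ arcs $\hat e$ entering $u$. Each of these events has probability at most $\varepsilon$, given all the data except $\xi_{\hat e}$. So $e$ is bent with probability at most $d\varepsilon$.

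Suppose that $e,e'$ are bent and have distinct tails $u,u'\ne1$ with $\tau_u(s)\le\tau_{u'}(s)$. An optimal schedule to $u$ avoids $u'$, so $e$ is also bent in $D-u'$. That event does not depend on the arcs entering $u'$. Allowing for both orders, the pair is bent with probability at most $2(d\varepsilon)^2$.

Arcs leaving the source are bent deterministically, at most $K$ times in total over all intervals. Note also that more than $d$ bent arcs cannot share a tail.

*Summation.* We have $m\varepsilon\le Z/2^j$. The expected total is thus $O(K+2^jm\varepsilon)=O(Z)$. The probability in the statement is $O(2^jm^2\varepsilon^2+Km\varepsilon)=O(Z^2/2^j)$, where the second term covers pairs with an arc leaving the source in case (b). □

**Theorem 2** *Algorithm 2 solves every instance of the MTTP exactly. On $\sigma$-regular instances, with $\sigma$ and $d$ given, its expected running time is $O(Z\log^3Z)$.*

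**Proof.** Correctness follows from Lemmas 4 and 5 and the construction in Section 4.2. By Lemma 6, the recursion is abandoned with probability $O(Z^{-2})$. The fallback algorithm therefore contributes $O(\log Z)$ to the expected time.

Let $S_j$ be the sum of $1+b+\chi$ over the calls at depth $j$, and put $S_{-1}=m$. A call has children only if $b+\chi\ge1$, so Lemma 6 at depths $j-1$ and $j$ gives $\mathbb E[S_j]=O(Z)$. The models passed to depth $j$ have $O(S_{j-1})$ nodes and links in total.

Let $L_j$ be the total number of pieces of the functions $g$ in those models. Composition, splitting at a midpoint, and the update in step 5 each add at most one piece per link. Hence $L_{j+1}\le L_j+O(S_{j-1}+S_j)$. Since $L_0=2m$, we obtain $\mathbb E[L_j]=O(Z\log Z)$ for $j\le J$.

At depth $j$, reduction and the handling of the lists take time $O((L_j+S_{j-1})\log Z)$. Steps 4 to 6, excluding the recursive calls, take a further $O(S_j\log^2Z)$. Terminal intervals also pay for the breakpoints crossed by their labels. These intervals have disjoint interiors and labels are increasing, so this adds $O(K)$ overall. The expected work is thus $O(Z\log^2Z)$ at each of the $J+1=O(\log Z)$ depths. □

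## 5 The Role of the Noise

The following reduction gives each vertex of a graph its own moment in time. The idea is adapted from hardness proofs for dynamic shortest paths (Roditty and Zwick 2011).

**Proposition 1** *Finding the minimum weight of a cycle in a positively weighted directed graph reduces in linear time to the MDP, and to the MTTP, with $T=10$ and at most one breakpoint per arc.*

**Proof.** Let the graph have vertices $1,\dots,k$ and contain a cycle. Scale its weights to have sum less than $1/(12k)$, and use them as constant travel times. Add a node $v'$ for each vertex $v$, and a copy $(u,v')$ of each arc $(u,v)$. Put $\theta_v=1+v/k$ and $\theta'_v=2+3\theta_v/4$. Join a new source to each $v$, and each reachable $v'$ to a new sink, by arcs with travel times
$$2-\theta_v/4+|t-\theta_v|/2\qquad\text{and}\qquad1+\theta_v/4+|t-\theta'_v|/2,$$
respectively.

Consider a trip that leaves for $v$ at time $t$, travels for time $\ell$ on the inner arcs, and leaves $u'$ for the sink at time $t'$. With $P=|t-\theta_v|/2$ and $Q=|t'-\theta'_u|/2$, its travel time is
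$$C=3+\ell+(\theta_u-\theta_v)/4+P+Q.$$
Since $t'\ge\theta'_v+\ell-P$, we have $2Q\ge\ell+3(\theta_v-\theta_u)/4-P$. Thus
$$C\ge3+\max\{(\theta_u-\theta_v)/4,\ 3\ell/2+(\theta_v-\theta_u)/8\}.$$

If $u\ne v$, then $C\ge3+1/(8k)$. If $u=v$, then $\ell$ is at least the minimum cycle weight $\gamma$, so $C\ge3+3\gamma/2$. Leaving at time $\theta_v$ for a vertex $v$ on a minimum cycle, and following that cycle without waiting, attains $3+3\gamma/2<3+1/(8k)$ within the horizon. Duration is never less than travel time, so both problems have optimal value $3+3\gamma/2$. □

A worst-case running time near-linear in $K$, for either problem, would therefore give a near-linear algorithm for minimum weight cycles, and in particular for detecting triangles. We know of no such algorithm.

## 6 Concluding Remarks

Under the noise models of Section 2, the MDP and the MTTP can be solved exactly at a cost within polylogarithmic factors of reading the input and building a time-expanded network whose step is the noise level. The algorithms may visit many breakpoints, but they do so in networks that are small on average.

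Our bounds count arithmetic operations, and we have not tested the algorithms computationally. Two questions remain open. The first is whether Theorem 2 holds for all $\sigma$-smooth instances. The second is whether the linear dependence on $1/\sigma$ can be reduced.
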